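# OPTIMAL RATES OF MANN-TYPE METHODS FOR LIPSCHITZIAN PSEUDOCONTRACTIONS IN BANACH SPACES, UP TO A POWER OF log log n

Claude

*Autonomous unpublished manuscript*

*We study how fast Mann-type methods can reduce the residual of a Lipschitzian pseudocontraction $T$ that has a fixed point, in an arbitrary Banach space. A method is of Mann type if each iterate is a convex combination of the initial point and the previous values of $T$. First, we construct such a method with $\|x_n-Tx_n\|=O((\log\log n)/n)$. The same construction solves Lipschitzian strongly accretive inclusions of condition number $\kappa$ with $O(\kappa\log\log\kappa\,\log(1/\varepsilon))$ forward and resolvent steps. Second, we prove that the rate $O(1/n)$, known for nonexpansive maps and in Hilbert spaces, is impossible in general. On a renorming of $L^1$ there is one Lipschitzian pseudocontraction with a fixed point such that no Mann-type sequence starting at the origin has residuals $O((\log\log n)^\gamma/n)$ with $\gamma<1/3$. The lower bound concerns the whole sequence of iterates. The exact power of $\log\log n$ remains open.*

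**Keywords** Accretive operators; Asymptotic regularity; Lower bounds; Mann iteration; Pseudocontractive maps; Variational inequalities.

**AMS Subject Classification** 47H06; 47H10; 47J20; 47J25; 65J15.

## 1. INTRODUCTION

Let $X$ be a real smooth Banach space with normalized duality mapping $J$, let $C\subset X$, and let $F:X\to X$. Ceng, Ansari and Yao [3] extended the hybrid steepest-descent method of Yamada [21] to the problem of finding $u^*\in C$ such that
$$\langle F(u^*),J(u^*-v)\rangle\le 0,\quad\forall v\in C, \tag{VI*(F, C)}$$
where $C=\mathrm{Fix}(T)$. Their iterative schemes require $T$ to be nonexpansive, and their hypothesis $\delta+\lambda>1$ makes $I-F$ a contraction. Pseudocontractive mappings $T$ are admitted for an implicit path [3, Proposition 4.3], but not in the iterative schemes.

Thus their schemes rest on a forward step that does not expand distances. An operator that is merely Lipschitzian and accretive need not have such a step. We ask how much this loss costs.

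Following Mann's matrix formulation [16], call $\{x_n\}$ a *Mann sequence* for $T$ if
$$x_n\in\mathrm{conv}\{x_0,Tx_0,\dots,Tx_{n-1}\},\quad\forall n\ge1. \tag{1.1}$$
The coefficients may be chosen in any way, even with full knowledge of $T$. When intermediate points are listed as iterates, (1.1) covers the schemes of Krasnosel'skii, Halpern, Ishikawa and Bruck, as well as Algorithm 3.1 of [3] with $F=I-x_0$.

For nonexpansive $T$ with a fixed point, the decay of $\|x_n-Tx_n\|$ is well understood in all normed spaces. Averaged iteration gives $O(1/\sqrt n)$ [6], Halpern's iteration gives $O(1/n)$ [18], and no scheme of the form (1.1) has a better worst-case order [7]; see also [13].

For Lipschitzian pseudocontractions the one-step scheme may fail [4], and one uses the schemes of Ishikawa [10] or Bruck [2]. Chidume and Zegeye [5] proved asymptotic regularity of Bruck's scheme in general Banach spaces, and Körnlein and Kohlenbach [12] obtained explicit rates. In Hilbert spaces, Diakonikolas [8] reached $O((\log n)/n)$ by applying Halpern's iteration to an accurately computed resolvent, a device that also works in Banach spaces. Yoon and Ryu [22] removed the logarithm by an inner-product argument; see also [20].

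It is natural to expect the rate $O(1/n)$ in every Banach space. We show that this is false, and that the loss is doubly logarithmic.

**(I)** In every Banach space, each Lipschitzian pseudocontractive self-mapping of a closed convex set that has a fixed point admits an explicit Mann sequence with $\|x_n-Tx_n\|=O((\log\log n)/n)$ (Theorem 3.6).

**(II)** There are a Banach space $X$ isomorphic to $L^1[0,1]$ and a Lipschitzian pseudocontraction $T:X\to X$ with a fixed point such that every Mann sequence with $x_0=0$ satisfies
$$\limsup_{n\to\infty}\frac{n\,\|x_n-Tx_n\|}{(\log\log n)^\gamma}=\infty,\quad\forall\gamma<\tfrac13$$
(Theorem 4.5).

Section 2 collects the preliminaries. Section 3 introduces a Mann-type method with delays and proves (I). It also treats strongly accretive inclusions and, when a sunny nonexpansive retraction onto $C$ can be evaluated, $\mathrm{VI}^*(F,C)$. Section 4 proves (II).

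## 2. PRELIMINARIES

From now on $X$ is an arbitrary real Banach space, and
$$J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$
A mapping $F$ is *$\delta$-strongly accretive* if for all $x,y$ in its domain there is $j\in J(x-y)$ with
$$\langle Fx-Fy,j\rangle\ge\delta\|x-y\|^2. \tag{2.1}$$
It is *accretive* if this holds with $\delta=0$, and similarly for multivalued operators. By Kato's lemma [11], accretivity is equivalent to
$$\|x-y\|\le\|x-y+t(Fx-Fy)\|,\quad\forall t>0. \tag{2.2}$$
A mapping $T$ is *pseudocontractive* if $I-T$ is accretive. An accretive operator $A$ is *$m$-accretive* if $I+tA$ is onto for all $t>0$. Its resolvents $(I+tA)^{-1}$ are then nonexpansive on $X$.

**Lemma 2.1** [9]. *Let $X$ be smooth and let $Q$ be a sunny nonexpansive retraction of $X$ onto a closed convex set $C$. Then $\langle x-Qx,J(v-Qx)\rangle\le0$ for all $x\in X$ and $v\in C$.*

The next lemma is also known, and its proof is short.

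**Lemma 2.2.** *If $F:X\to X$ is Lipschitzian and $\delta$-strongly accretive, then (2.1) holds for every $j\in J(x-y)$.*

*Proof.* For small $t>0$, the mapping $I+tF$ is bijective. Its inverse $R_t$ is $(1+t\delta)^{-1}$-Lipschitzian, and $R_tx=x-tFx+O(t^2)$. Expand the inequality $\langle R_tx-R_ty,j\rangle\le(1+t\delta)^{-1}\|x-y\|^2$ to first order in $t$. □

## 3. MANN-TYPE METHOD WITH DYADIC DELAYS

Let $K\subset X$ be nonempty, closed and convex. For an integer $d\ge1$, put
$$\sigma=2^{-d},\qquad m_d=\lceil\log_2(1+60d^2)\rceil,\qquad\theta_i=\frac{2^{-i}}{4d}\quad(0\le i<d).$$
Suppose that $\Phi:K\times K\to K$ satisfies the following conditions:

(A1) for each $z$, the mapping $\Phi(z,\cdot)$ is $\frac12$-Lipschitzian, and hence has a unique fixed point $Rz$;

(A2) the mapping $R$ is $(1-\sigma)$-Lipschitzian.

**Algorithm 3.1.** Choose $y_0\in K$ and put $y_k=y_0$ for $k<0$. For $k\ge1$, the $k$th *cycle* is
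$$\begin{cases}z_k=y_{k-1}+\sum_{i=0}^{d-1}\theta_i\,(y_{k-1-2^i}-y_{k-1}),\\ v_{k,0}=y_{k-1},\quad v_{k,l+1}=\Phi(z_k,v_{k,l})\quad(0\le l<m_d),\\ y_k=v_{k,m_d}.\end{cases}$$

The usual analysis of inexact Picard iteration evaluates $R$ with relative accuracy of order $\sigma$. The delayed terms allow us to use accuracy of order $1/d^2$ instead.

**Proposition 3.2.** *Assume (A1) and (A2). Let $w$ be the fixed point of $R$, and put $r=\|y_0-Ry_0\|$ and $\rho=e^{-\sigma/2}$. Then each point $v=v_{k,l}$ satisfies*
$$\|v-Rv\|\le16\rho^{k-1}r,\qquad\|v-w\|\le\rho^{k-1}\Big(\|y_0-w\|+\frac{12r}{\sigma d^2}\Big). \tag{3.1}$$

*Proof.* Put $q=1-\sigma$, $\eta=1/(60d^2)$ and $e_k=\|y_k-Rz_k\|$. By (A1), we have $e_k\le2^{-m_d}(\|y_k-y_{k-1}\|+e_k)$. Hence
$$e_k\le\eta\|y_k-y_{k-1}\|. \tag{3.2}$$
Write $z_k=\sum_jp_jy_{k-j}$. The weights form a probability vector on $\{1,\dots,2^d\}$ with $p_1\ge\frac12$, $p_{1+2^i}=\theta_i$ and $\sum_jjp_j=\frac54$. Since $e^{x/2}\le1+\frac23x$ on $[0,1]$,
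$$q\sum_jp_j\rho^{-j}\le(1-\sigma)\big(1+\tfrac56\sigma\big)\le1-\sigma/6. \tag{3.3}$$

Fix $n\ge1$ and define
$$a_i=\max_{1\le k\le n}2^{-i}\rho^{-k}\|y_k-y_{k-2^i}\|,\quad0\le i\le d.$$
We claim that $a_i\le4r$. Fix $i$, put $s=2^i$, and let $k$ attain the maximum. Note that $\rho^{-s}<2$.

Suppose first that $k\le s$. For $1\le l\le n$ we have
$$\|y_l-y_0\|\le\|z_l-y_0\|+r+\eta a_0.$$
By induction, $\|y_l-y_0\|\le l(r+\eta a_0)$. Therefore
$$a_i\le2r+2\eta a_0. \tag{3.4}$$

Suppose next that $k>s$, and put $\Delta_l=y_l-y_{l-s}$. By (A2) and (3.2),
$$s\rho^ka_i\le q\Big\|\sum_jp_j\Delta_{k-j}\Big\|+3\eta a_0\rho^k. \tag{3.5}$$
If $i=d$, then $s\sigma=1$, and (3.3) gives
$$a_d\le18\eta a_0. \tag{3.6}$$
If $i<d$, take the weight $\theta_i$ from each of the terms $j=1$ and $j=1+s$, and use
$$\Delta_{k-1}+\Delta_{k-1-s}=y_{k-1}-y_{k-1-2s}.$$
This gives
$$\Big\|\sum_jp_j\Delta_{k-j}\Big\|\le s\rho^k\Big(a_i\sum_jp_j\rho^{-j}-2\theta_i\rho^{-1}(a_i-a_{i+1})\Big).$$
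Since $s\theta_i=1/(4d)$ and $2q/\rho\ge1$, it follows from (3.3) and (3.5) that
$$a_i\le a_{i+1}+12d\eta a_0. \tag{3.7}$$

By downward induction, (3.4), (3.6) and (3.7) yield
$$a_i\le2r+(18+12d^2)\eta a_0\le2r+a_0/2$$
for all $i$. Taking $i=0$ first proves the claim.

As $n$ was arbitrary, we obtain
$$\|z_k-y_{k-1}\|\le r\rho^{k-1},\qquad\|v-Rz_k\|\le\|y_{k-1}-Rz_k\|\le5r\rho^{k-1}.$$
Thus $\|v-y_{k-1}\|\le10r\rho^{k-1}$, and
$$\|v-Rv\|\le\|v-Rz_k\|+\|z_k-v\|\le16r\rho^{k-1}.$$

Finally, let $b=\max_{0\le k\le n}\rho^{-k}\|y_k-w\|$. Either $b=\|y_0-w\|$, or $b\le(1-\sigma/6)b+4\eta r$ by (3.2) and (3.3). So $b\le\|y_0-w\|+24\eta r/\sigma$. Together with the bound on $\|v-y_{k-1}\|$ and the inequality $\sigma d^2\le9/8$, this proves the second estimate. □

**Theorem 3.3.** *Let $X$ be a real Banach space and $A$ an $m$-accretive operator in $X$. Let $F:X\to X$ be $L$-Lipschitzian and $\delta$-strongly accretive, where $0<\delta\le L$. Put*
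$$\kappa=\frac L\delta,\quad h=\frac1{2L},\quad d=\lceil\log_2(1+2\kappa)\rceil,\quad\Phi(z,v)=(I+hA)^{-1}(z-hFv).$$
*Then $F+A$ has a unique zero $u^*$. For $y_0\in D(A)$ and $a\in Ay_0$, Algorithm 3.1 satisfies*
$$\|y_k-u^*\|\le16\,e^{-k/(12\kappa)}\,\delta^{-1}\|Fy_0+a\|. \tag{3.8}$$
*Each cycle uses $O(\log\log(\kappa+2))$ evaluations of $F$ and of the resolvent of $A$.*

*Proof.* Condition (A1) is clear, and $v=Rz$ if and only if $z\in v+h(F+A)v$. By Lemma 2.2, $F+A$ is $\delta$-strongly accretive. So $R$ has Lipschitz constant $(1+h\delta)^{-1}\le1-\sigma$, and its fixed point is the unique zero of $F+A$.

Since $y_0=R(y_0+h(Fy_0+a))$, we have $r\le h\|Fy_0+a\|/(1+h\delta)$. Moreover,
$$\|y_k-u^*\|\le\frac{1+h\delta}{h\delta}\|y_k-Ry_k\|.$$
Now apply (3.1) to $y_k=v_{k+1,0}$, and use $\sigma\ge1/(6\kappa)$. □

**Remark 3.4.** For $A=0$, the classical one-step estimates in general Banach spaces [15, 19] require of order $\kappa^2$ steps to halve the error bound. Inexact resolvent iteration requires of order $\kappa\log\kappa$.

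Theorem 3.3 also solves $\mathrm{VI}^*(F,C)$ in the setting of Lemma 2.1. For $u\in C$, put
$$Au=\{a\in X:\langle a,J(v-u)\rangle\le0,\ \forall v\in C\}.$$
This operator is accretive, its resolvents equal $Q$, and the zeros of $F+A$ are the solutions of $\mathrm{VI}^*(F,C)$. So (3.8) holds with $\Phi(z,v)=Q(z-hFv)$, $y_0\in C$ and $a=0$. The condition $\delta+\lambda>1$ of [3] is not needed, but $Q$ has to be evaluated.

We now drop strong accretivity. Let $T:K\to K$ be an $L$-Lipschitzian pseudocontraction, where $L\ge1$, and put $h=1/(2L)$.

**Algorithm 3.5.** Choose $x_0\in K$ and put $u_1=x_0$. In *stage* $d=1,2,\dots$, run $10\cdot2^d$ cycles of Algorithm 3.1 from $y_0=u_d$, with
$$\Phi_d(z,v)=\frac{2^{-d}x_0+(1-2^{-d})z+hTv}{1+h},$$
and call the last point $u_{d+1}$. Let $x_1,x_2,\dots$ be all the points $v_{k,l}$ with $l\ge1$, in the order of their computation.

Each $x_{n+1}$ is a convex combination of $x_0,\dots,x_n$ and $Tx_n$. Hence $\{x_n\}$ is a Mann sequence, and its coefficients depend only on $L$.

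**Theorem 3.6.** *Let $K$ be a closed convex subset of a real Banach space, and let $T:K\to K$ be an $L$-Lipschitzian pseudocontraction, $L\ge1$, with a fixed point $p$. Then Algorithm 3.5 satisfies*
$$\|x_n-Tx_n\|\le c\,L\,\|x_0-p\|\,\frac{\log\log(n+2)}{n},\quad\forall n\ge1,$$
*where $c$ is an absolute constant. Moreover, let $w_d\in K$ solve*
$$w_d-Tw_d+2^{-d}h^{-1}(w_d-x_0)=0.$$
*If $\{w_d\}$ converges strongly, then $\{x_n\}$ converges strongly to the same limit.*

*Proof.* Put $D=\|x_0-p\|$. For $z\in K$, let $Sz$ be the fixed point of the contraction $v\mapsto(z+hTv)/(1+h)$. Then $Sz+h(I-T)Sz=z$. Hence $Sp=p$, and $S$ is nonexpansive by (2.2).

It follows that $\Phi_d$ satisfies (A1) and (A2) with
$$R_dz=S\big(2^{-d}x_0+(1-2^{-d})z\big).$$
The fixed point of $R_d$ is $w_d$, and $\|w_d-p\|\le D$.

First, we claim that $r_d:=\|u_d-R_du_d\|\le4D\,2^{-d}$. This holds for $d=1$, since $r_1=\|x_0-Sx_0\|\le2D$. By (3.1),
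$$\|u_{d+1}-R_du_{d+1}\|\le16e^{-5}r_d\le r_d/6.$$
So $\|u_{d+1}-w_d\|\le2^dr_d/6$, and
$$r_{d+1}\le r_d/6+2^{-d-1}\|u_{d+1}-x_0\|\le r_d/4+2^{-d}D.$$
The claim follows by induction.

Next, let $v=x_n$ be computed in stage $d$. Then $\|v-R_dv\|\le64D\,2^{-d}$. Hence $\|v-x_0\|\le66D$ and $\|v-Sv\|\le130D\,2^{-d}$. Since $(I-T)Sv=(v-Sv)/h$,
$$\|v-Tv\|\le(1+L+h^{-1})\|v-Sv\|\le520\,LD\,2^{-d}.$$
The rate follows from $2^{d-1}\le n\le20\cdot2^dm_d$ and $m_d=O(\log(d+1))$.

Finally, put $\beta_d=\|u_d-w_d\|$. By (3.1), all points of stage $d$ lie within $\beta_d+48D/d^2$ of $w_d$, and
$$\beta_{d+1}\le e^{-5}(\beta_d+48D/d^2)+\|w_{d+1}-w_d\|.$$
If $\{w_d\}$ converges, then $\beta_d\to0$, and the last assertion follows. □

**Remark 3.7.** Suppose that $K=X$ is reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. By [3, Proposition 4.3], $\{w_d\}$ converges to the solution of $\mathrm{VI}^*(I-x_0,\mathrm{Fix}(T))$. Hence so does $\{x_n\}$.

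Estimating distances between Mann iterates by regrouping their weights is an idea from [6, 7]. The passage from $s$ to $2s$ in Proposition 3.2 is modeled on Marchaud's inequality [17].

## 4. A LOWER BOUND FOR MANN-TYPE METHODS

The mapping constructed below carries a clock, which must advance a long way before the residual can become small. A Mann sequence that advances the clock quickly produces negative values of a certain quantity. The mapping stores these values in a shift register. We shall show that every scale of the past then makes its own contribution to the residual, and that these contributions add up.

Two older ideas enter. The clock is represented by indicator functions, as in the kinetic formulation of conservation laws [14]. The negative values reflect the failure of discretizations to preserve positivity; compare [1].

Let $E$ be the space of real polynomials of degree at most two, with norm
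$$\|f\|=\int_0^\infty|f(t)|e^{-t}\,dt.$$
For $f\in E$ and $\varepsilon>0$,
$$\int_0^\infty(f-f')e^{-t}dt=f(0),\qquad\|f+\varepsilon(f-f')\|\ge\|f\|+\varepsilon|f(0)|. \tag{4.1}$$
To obtain the inequality, integrate against $(\operatorname{sgn}f)e^{-t}$ and use the identity $(\operatorname{sgn}f)(f-f')e^{-t}=-(|f|e^{-t})'$, which holds almost everywhere.

Put $\pi_0=1$, and for $j\ge1$ put
$$c_j=2^{-j},\qquad\gamma_j=c_j^2-2c_j+2\in(1,2),\qquad\pi_j(t)=(t-c_j)^2/\gamma_j.$$
Then $\|\pi_j\|=\pi_j(0)+\pi_j'(0)+\pi_j''(0)=1$ for all $j\ge0$.

Fix an integer $B\ge4$. Let $\mu$ be the measure on $\{0,1,2,\dots\}\times(0,B)$ that equals $2^{-j-1}d\lambda$ on $\{j\}\times(0,B)$. Set
$$X_B=L^1(\mu;E\oplus_1\ell^1).$$
An element is written $x=(f,y)$, where $f(j,\lambda)\in E$ and $y(j,\lambda)=(y^1,y^2,\dots)\in\ell^1$. Let $f^0(j,\lambda)$ be the value of the polynomial $f(j,\lambda)$ at $t=0$. Write $[s]=\min\{\max\{s,0\},1\}$ and $s_-=\max\{-s,0\}$. Define
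$$\tau(x)=\min\Big\{B,\ 1+\int[f^0]\,d\mu\Big\},$$
$$T_Bx=\Big(f'+\mathbf 1_{\{\lambda<\tau(x)\}}\pi_j,\ \big((f^0)_-,y^1,y^2,\dots\big)\Big),$$
where $f'$ is the derivative with respect to $t$.

**Proposition 4.1.** *There is an absolute constant $c_0$ such that $T_B$ is a $c_0$-Lipschitzian pseudocontraction with a fixed point of norm at most $c_0B$. Moreover,*
$$\|x-T_Bx\|\ge\int\big|f^0-\mathbf 1_{\{\lambda<\tau(x)\}}\big|\,d\mu, \tag{4.2}$$
*and $\|x-T_Bx\|<1$ implies $\tau(x)=B$.*

*Proof.* Write $T_B=N+G$, where $N(f,y)=(f',(0,y^1,y^2,\dots))$. The shift is an isometry of $\ell^1$, so (4.1) gives
$$\|x+\varepsilon(x-Nx)\|\ge\|x\|+\varepsilon\int|f^0|\,d\mu.$$
For real $s,\tilde s$ we have $|[s]-[\tilde s]|+|s_--\tilde s_-|\le|s-\tilde s|$. Therefore
$$\|Gx-G\tilde x\|=|\tau(x)-\tau(\tilde x)|+\int|(f^0)_--(\tilde f^0)_-|\,d\mu\le\int|f^0-\tilde f^0|\,d\mu.$$
Since $N$ is linear, these two estimates give (2.2) for $I-T_B$. As $E$ is finite-dimensional, the Lipschitz constant of $T_B$ is bounded independently of $B$. The point $(\pi_j+\pi_j'+\pi_j'',0)$ is fixed, and its norm is $O(B)$.

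Inequality (4.2) follows from the identity in (4.1). If $\tau(x)<B$, its right-hand side is at least
$$\int\big(\mathbf 1_{\{\lambda<\tau(x)\}}-[f^0]\big)\,d\mu=1.\qquad\square$$

Now fix a Mann sequence $x_k=(f_k,y_k)$ for $T_B$ with $x_0=0$. Thus
$$x_k=\sum_{i<k}p_{ki}T_Bx_i,\qquad p_{ki}\ge0,\qquad\sum_{i<k}p_{ki}\le1.$$
For a function $\varphi$ of the index, write $P\varphi(k)=\sum_{i<k}p_{ki}\varphi(i)$. Put
$$e_k=\|x_k-T_Bx_k\|,\qquad\tau(k)=\tau(x_k),\qquad\chi_\lambda(k)=\mathbf 1_{\{\lambda<\tau(k)\}}.$$
The recursion for the first component gives
$$f_k(j,\lambda)=P\chi_\lambda(k)\,\pi_j+P^2\chi_\lambda(k)\,\pi_j'+P^3\chi_\lambda(k)\,\pi_j''.$$
In particular,
$$f_k^0(0,\lambda)=P\chi_\lambda(k),\qquad\gamma_jf_k^0(j,\lambda)=(c_j^2P-2c_jP^2+2P^3)\chi_\lambda(k)\quad(j\ge1). \tag{4.3}$$
These quantities vanish for $\lambda\ge\max_{i<k}\tau(i)$. By induction,
$$\tau(k)\le k+1. \tag{4.4}$$

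Let $\{\xi_n\}$ be the Markov chain on the indices with transition probabilities $p_{ki}$. The missing mass goes to an absorbing state, at which $\tau$ and all other functions are zero. The index decreases strictly until absorption, so each index is visited at most once. The part $j=0$ of (4.2) gives
$$\mathbb E_k|\tau(\xi_1)-\tau(k)|=\int_0^B|P\chi_\lambda(k)-\chi_\lambda(k)|\,d\lambda\le2e_k. \tag{4.5}$$

Put $\psi_{j,\lambda}(k)=(f_k^0(j,\lambda))_-$ and $\psi_\lambda=\sum_j2^{-j-1}\psi_{j,\lambda}$. The $n$th coordinate of $y_k(j,\lambda)$ is $P^n\psi_{j,\lambda}(k)$. So the second component of $x_k-T_Bx_k$ has, at $(j,\lambda)$, the norm
$$\sum_{n\ge0}|P^n\psi_{j,\lambda}(k)-P^{n+1}\psi_{j,\lambda}(k)|.$$
Since $P^n\psi_{j,\lambda}(k)=0$ for $n>k$, this sum is at least $\max_nP^n\psi_{j,\lambda}(k)$. Hence
$$\int_0^B\max_{n\ge0}P^n\psi_\lambda(k)\,d\lambda\le e_k. \tag{4.6}$$

The next lemma shows that the chain cannot fall below a level abruptly without producing negative values.

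**Lemma 4.2.** *If $P^2\chi_\lambda(i)\ge\frac34$, then for every integer $M\ge2$,*
$$P^{M+1}\chi_\lambda(i)+2^M\sum_{n=0}^{M-1}P^n\psi_\lambda(i)\ge2^{-M^2}.$$

*Proof.* Put $v_n=P^n\chi_\lambda(i)$ and $d_n=v_{n+1}-c_nv_n$. Then $d_1\ge\frac14$. Applying $P^{n-1}$ to (4.3) with $j=n$, we get
$$2d_{n+1}-c_nd_n=c_n^2v_n-2c_nv_{n+1}+2v_{n+2}\ge-2P^{n-1}\psi_{n,\lambda}(i).$$
Thus $d_{n+1}\ge2^{-n-1}d_n-2^{n+1}P^{n-1}\psi_\lambda(i)$. Iteration gives
$$v_{M+1}\ge d_M\ge2^{-1-M(M+1)/2}-2^M\sum_{n=0}^{M-2}P^n\psi_\lambda(i).$$
It remains to note that $1+M(M+1)/2\le M^2$. □

We can now estimate the contribution of one scale $s$ to (4.6). The essential point is that the bound does not depend on $s$.

**Proposition 4.3.** *Let $a,R,s$ be positive integers with $s\ge8R$, and put $M=256aR$. Let $k$ be an index with $b:=\tau(k)\ge4s$. Suppose that*

(i) *$\tau(i)\le b-(k-i)/(2a)$ for all $i\le k$;*

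(ii) *$e_i\le R/2$ for all $i\le k$ with $\tau(i)>b-4s$.*

*Then*
$$\int_{b-3s}^{b-s}\max_{n\ge0}P^n\psi_\lambda(k)\,d\lambda\ge2^{-65M^3}.$$

*Proof.* Let $V$ be the set of indices $i$ with $k-8as<i\le k$. It has at most $8as$ elements. By (i), it contains every $i\le k$ with $\tau(i)>b-4s$.

If $i\le k$, $u>0$ and $\tau(i)-u\ge b-4s$, then
$$\mathbb P_i\Big(\max_{t\le n}|\tau(\xi_t)-\tau(i)|\ge u\Big)\le\frac{nR}{u}. \tag{4.7}$$
Indeed, stop the chain when the deviation first reaches $u$. By (4.5) and (ii), each increment of $\tau$ along the stopped chain has expected absolute value at most $R$. Markov's inequality gives (4.7).

*Step 1: a gap among the visiting probabilities.* Let $g(i)=\sum_{n\ge0}(P^n)_{ki}$ be the probability that the chain started at $k$ visits $i$. Put $\eta=2^{-2M^2}$. The sets
$$\{i\in V:\eta^{2t+2}\le g(i)<\eta^{2t}\},\quad0\le t<16M,$$
are disjoint. So there is $\theta\in[2^{-64M^3},1]$ such that
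$$\#\{i\in V:\theta\eta^2\le g(i)<\theta\}\le\frac{as}{2M}. \tag{4.8}$$

Let $H=\{i\in V:g(i)\ge\theta\eta\}$. Since $k\in H$, we may define
$$r(\lambda)=\min\{i\in H:\tau(i)>\lambda\},\quad\lambda<b.$$
This function is nondecreasing. Call its values on $[b-2s,b)$ *records*. Within this range, a record $r$ is taken on an interval $[\tau(r)-u_r,\tau(r))$. Call the record *wide* if $u_r\ge4R$, and *narrow* otherwise.

*Step 2: wide records cover few levels.* Let $r$ be wide, and put $n=\lfloor u_r/(2R)\rfloor\ge u_r/(4R)$. Put also $I_r=(\tau(r)-u_r,\tau(r)+u_r)$. By (4.7), with probability at least $\frac12$ the chain started at $r$ satisfies $\tau(\xi_t)\in I_r$ for $1\le t\le n$. On this event the indices $\xi_1,\dots,\xi_n$ are distinct and smaller than $r$. They lie in $V$, and they lie outside $H$ by the minimality in the definition of $r(\cdot)$. Hence
$$\frac{u_r}{8R}\le\sum_{i\in V\setminus H,\ \tau(i)\in I_r}\mathbb P_r(\text{the chain visits }i). \tag{4.9}$$
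By the Markov property, each summand is at most $g(i)/g(r)$. It is therefore at most $\eta$, unless $i$ belongs to the set in (4.8).

Choose a subfamily of these intervals $I_r$ that has the same union and covers each point at most twice. Summing (4.9) over this subfamily gives
$$\sum\frac{u_r}{8R}\le2\Big(\frac{as}{2M}+8as\eta\Big)\le\frac{2as}{M}.$$
So the levels belonging to wide records have measure at most $32aRs/M=s/8$.

*Step 3: selection of good levels.* By (4.8), the levels belonging to narrow records with $g(r)<\theta$ have measure at most $4R\cdot as/(2M)=s/128$. Also, since $r(\cdot)$ takes its values in $V$,
$$\int_{b-2s}^{b-s}\big(r(\lambda)-r(\lambda-8R)\big)\,d\lambda\le8R\cdot8as=\frac{Ms}{4}.$$
The integrand is nonnegative, so it exceeds $M$ on a set of measure at most $s/4$.

Consequently, there is a set $Z\subset(b-2s,b-s)$ of measure at least $s/2$ such that, for $\lambda\in Z$,
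$$r(\lambda)\text{ is narrow},\qquad g(r(\lambda))\ge\theta,\qquad r(\lambda)-r(\lambda-8R)\le M.$$

*Step 4: good levels produce negative values.* Let $\lambda\in Z$, $i=r(\lambda)$ and $\lambda'=\lambda-8R$. By (4.7) with $n=2$ and $u=8R$, we have $P^2\chi_{\lambda'}(i)\ge\frac34$.

After $M+1$ steps from $i$, the chain is either absorbed or at an index smaller than $r(\lambda')$. If its clock value still exceeds $\lambda'$, it is therefore in $V\setminus H$. So
$$P^{M+1}\chi_{\lambda'}(i)\le P^{M+1}\mathbf 1_{V\setminus H}(i).$$
Each narrow record accounts for a set of levels of measure at most $4R$. Moreover, $gP^{M+1}\le g$ by the definition of $g$. Hence
$$\begin{aligned}\int_ZP^{M+1}\chi_{\lambda'}(r(\lambda))\,d\lambda&\le\frac{4R}\theta\sum_ig(i)\,P^{M+1}\mathbf 1_{V\setminus H}(i)\\&\le\frac{4R}\theta\sum_{i\in V\setminus H}g(i)\le32aRs\eta\le\frac s4\,2^{-M^2}.\end{aligned}$$
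Integrating the inequality of Lemma 4.2 over $Z$, we conclude that
$$\int_Z\sum_{n=0}^{M-1}P^n\psi_{\lambda'}(r(\lambda))\,d\lambda\ge s\,2^{-M^2-M-2}. \tag{4.10}$$

*Step 5: transfer to the index $k$.* Let $\lambda\in Z$ and $i=r(\lambda)$. The chain started at $k$ can visit $i$ only at a time $t<8as$. So $(P^t)_{ki}\ge\theta/(8as)$ for some $t$. Since $P$ and $\psi_{\lambda'}$ are nonnegative,
$$\max_{n\ge0}P^n\psi_{\lambda'}(k)\ge\frac{\theta}{8asM}\sum_{n=0}^{M-1}P^n\psi_{\lambda'}(i).$$
The levels $\lambda'$ lie in $(b-3s,b-s)$. By (4.10), the integral in the statement is at least
$$\frac{\theta\,2^{-M^2-M-2}}{8aM}\ge2^{-65M^3}.\qquad\square$$

**Proposition 4.4.** *Let $m\ge2$ be an integer. Suppose that a Mann sequence for $T_B$ with $x_0=0$ satisfies $e_k\le mB/k$ for $1\le k\le2mB$. Then*
$$\log\log B\le c_1(m\log m)^3,$$
*where $c_1$ is an absolute constant.*

*Proof.* By Proposition 4.1, $\tau(2mB)=B$. Put $t(\lambda)=\min\{k:\tau(k)\ge\lambda\}$. Then $t(B)\le2mB$, and $t(B/2)\ge B/4$ by (4.4).

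Divide $[B/2,B]$ into $q=\lceil\log_2(8m)\rceil$ intervals of length $D=B/(2q)$. One of them, say $[\alpha,\alpha+D]$, satisfies
$$N:=t(\alpha+D)\le2t(\alpha).$$
Put $R=\lceil4mB/N\rceil$ and $a=\lceil N/D\rceil$. Both fractions are at least one, so $aR\le32mq$. Every $i\le N$ with $\tau(i)>\alpha$ satisfies $i\ge N/2$, and hence $e_i\le R/2$.

Choose $k\le N$ maximizing $\tau(k)-k/(2a)$. Then condition (i) of Proposition 4.3 holds, and
$$b=\tau(k)\ge\tau(N)-\frac N{2a}\ge\alpha+\frac D2.$$
So that proposition applies to every integer $s$ with $8R\le s\le D/8$.

Take the scales $s=8R\cdot3^j$ in this range. There are at least $\log_3(D/(64R))$ of them, and their intervals $(b-3s,b-s)$ are disjoint. By (4.6),
$$2^{-65M^3}\log_3\frac{B}{128qR}\le e_k\le\frac R2.$$
Since $R\le32mq$ and $M=256aR\le2^{13}mq$, the assertion follows. □

**Theorem 4.5.** *There exist a Banach space $X$ isomorphic to $L^1[0,1]$ and a Lipschitzian pseudocontraction $T:X\to X$ with a fixed point such that every Mann sequence for $T$ with $x_0=0$ satisfies*
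$$\limsup_{n\to\infty}\frac{n\,\|x_n-Tx_n\|}{(\log\log n)^\gamma}=\infty,\quad\forall\gamma<\tfrac13.$$

*Proof.* Choose integers $B_i$ with $\Lambda_i:=\log\log B_i\ge2^{i^2}$ for $i\ge1$, and put $\varepsilon_i=2^{-i}/B_i$. Let $X$ be the $\ell^1$-sum of the spaces $X_{B_i}$. Since $E\oplus_1\ell^1$ is isomorphic to $\ell^1$, the space $X$ is isomorphic to $L^1[0,1]$. Define
$$(Tx)^{(i)}=\varepsilon_iT_{B_i}\big(x^{(i)}/\varepsilon_i\big).$$
The component mappings are $c_0$-Lipschitzian and have fixed points of norm at most $c_02^{-i}$. So $T$ maps $X$ into $X$, is $c_0$-Lipschitzian, and has a fixed point. Summing (2.2) over the components shows that $T$ is pseudocontractive.

Suppose that the conclusion fails. Then there are a Mann sequence with $x_0=0$, an exponent $\gamma\in(0,\frac13)$ and a constant $c$ such that
$$\|x_n-Tx_n\|\le c\,(\log\log(n+2))^\gamma/n,\quad\forall n\ge1.$$
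For each $i$, the points $x_n^{(i)}/\varepsilon_i$ form a Mann sequence for $T_{B_i}$, with residuals
$$e_n\le c\,2^iB_i(\log\log(n+2))^\gamma/n.$$

Fix $\gamma'\in(\gamma,\frac13)$ and put $m=\lceil\Lambda_i^{\gamma'}\rceil$. We have $2^i\le\Lambda_i^{1/i}$. For large $i$, we also have $\log\log(n+2)\le2\Lambda_i$ whenever $n\le2mB_i$. So for large $i$, the bound $e_n\le mB_i/n$ holds in this range. Proposition 4.4 now gives
$$\Lambda_i\le c_1(m\log m)^3=o(\Lambda_i),$$
a contradiction. □

**Remark 4.6.** The obstruction disappears in Hilbert spaces, even within the class (1.1). This can be seen from an anchored Popov scheme, for which the rate $O(1/n)$ is known [20]. We recall the argument for a convenient variant.

Let $T$ be a Lipschitzian pseudocontraction on a Hilbert space, with a fixed point $p$. Let $F=I-T$ have Lipschitz constant $L_F$, and let $0<h\le\min\{\frac14,\frac1{2L_F}\}$. Put $u_0=x_0$ and
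$$z_k=\frac{x_0+ku_k}{k+1},\qquad x_k=z_k-\frac{hk}{k+1}Fx_{k-1},\qquad u_{k+1}=z_k-hFx_k.$$
Expand these points as formal affine combinations of $x_0,Tx_0,Tx_1,\dots$. By induction, $0\le x_k\le2z_k$ coefficientwise. So $\{x_k\}$ is a Mann sequence.

Put $g_k=kFu_k$ and $\hat g_k=kFx_{k-1}$, with $\hat g_0=0$. Monotonicity and the Lipschitz condition give
$$\langle g_{k+1},u_{k+1}-x_0\rangle-\langle g_k,u_k-x_0\rangle\le-h\langle g_{k+1}-g_k,\hat g_{k+1}\rangle,$$
$$2\|g_{k+1}-\hat g_{k+1}\|^2\le\|\hat g_{k+1}-g_k\|^2+\|g_k-\hat g_k\|^2.$$
Hence $\langle g_k,u_k-x_0\rangle+\frac h2(\|g_k\|^2+\|g_k-\hat g_k\|^2)$ is nonincreasing, and it vanishes at $k=0$. Its first term is at least $-\|g_k\|\|x_0-p\|$. It follows that
$$\|x_k-Tx_k\|\le\frac{3\|x_0-p\|}{h(k+1)}.$$

**Remark 4.7.** Theorems 3.6 and 4.5 place the optimal power of $\log\log n$ between $\frac13$ and $1$, and we do not determine it. Theorem 4.5 concerns the rate of the whole sequence, and its proof uses the nonnegativity of the coefficients in (1.1). It gives no bound for the best iterate alone, or for methods with negative coefficients. In particular, we do not claim that the factor $\log\log\kappa$ in Theorem 3.3 is necessary.
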